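# ReTRo-QCD: Reversed Tests and the Price of Robustness in Measurement Efficient Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network probe that chooses its own measurement times can keep its detection delay bounded, however rare its false alarms must be. Robust probes of this kind are tuned to the hardest change, which can make them needlessly slow on the others. We ask which delay profiles, with one delay for each possible change, can be delivered at a given measurement frequency. We assume a known pre-change density and independent measurements that may be arbitrarily close in time, and we work in the limit of rare false alarms. For every set of post-change densities, we prove that the achievable profiles agree, within a factor of 4, with the normalized expected sample sizes of sequential tests of power one. The factor 4 is best possible, but any factor above 1 suffices if an additive constant is allowed. The matching probe, called ReTRo-QCD, runs such a test backwards through its own history. For Gaussian mean shifts of unknown size, an integral test decides which non-increasing profiles are achievable, and the price of robustness is an iterated logarithm. For a single delay target and a set with a stochastically least favorable distribution, we obtain the minimal frequency exactly.**

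## I. Introduction

Active monitoring of a network costs bandwidth, and almost all of this cost is paid while nothing is wrong. A good probe therefore measures sparsely in normal operation and rapidly once it suspects a change. Lindståhl, Proutiere and Johnsson [1] designed such a probe, RoME-QCD, for changes whose distribution is only known to lie in an uncertainty set. It meets a fixed delay target at a measurement frequency that stays bounded as false alarms become rarer.

RoME-QCD is tuned to the least favorable member of the set. Its testbed evaluation shows that preparing for a small load increase makes the probe less efficient at detecting a large one. The authors call this the price of robustness, and the only remedy they identify is a smaller uncertainty set.

In this paper, we ask how much of that price is unavoidable. An operator may accept a long delay for a slight degradation while demanding a short one for an outage. We thus give each post-change distribution its own delay target, and seek the least measurement frequency that meets all targets at once.

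Our contributions, all in the model of [1] and in the limit of rare false alarms, are the following. (1) We propose ReTRo-QCD (Reversed Tests for Robust Quickest Change Detection), which turns any test of power one into a measurement schedule. (2) We prove that, with a suitable test, it is within a factor of 4 of every other probe, for every uncertainty set and all targets. We also show that 4 cannot be improved. (3) For one target and a stochastically least favorable distribution, we determine the optimal frequency and schedule, which [1] notes were missing even for a known change. (4) For a Gaussian shift of unknown size $\theta$, we show that the price of robustness is a factor $\log\log(1/\theta)$, with a sharp constant as $\theta\to0$.

## II. Related work

Adaptive measurement times go back at least to Assaf [2], who treated a Bayesian change in Brownian drift. Assaf and Ritov [3] gave a non-Bayesian procedure that alternates instantaneous sequential tests with idle periods, and two of our constructions borrow this burst structure. Assaf et al. [4] obtained bounded delay under a bound on the false alarm probability. Yakir [5] studied a normal mean with known or unknown post-change value, with optimality up to a constant term in the first case and up to $o(\log(1/\alpha))$ in the second, at false alarm probability $\alpha$.

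In slotted time, Banerjee and Veeravalli [6] let the undershoot of the CUSUM statistic determine how many slots to skip. Hou et al. [7] combined this idea with least favorable distributions in the sense of [8]. There, optimality concerns the leading term in the logarithm of the false alarm constraint. Closer to our regime, Cao [9] identified the waiting cost of a small label budget when monitoring a binary loss under Lorden's criterion. The physical time model that we use was introduced in [10] and made robust in [1].

Building an *alarm* from one-sided tests is Lorden's idea [11], and Shekhar and Ramdas [12] build alarms from confidence sequences run backwards in time. Ramdas [13] recently showed that power-one testability and change detectability are equivalent under suitable false alarm control, including their logarithmic rates, when every observation is taken. The iterated logarithm for tests of power one is due to Farrell [14], with refinements in [15], [16]. Our Gaussian estimates for tests follow that line of argument.

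What is new here is that tests of power one govern the *schedule*. We know of no earlier converse for the measurement frequency that covers arbitrary uncertainty sets and delay profiles, nor of the exact formula in Theorem 2.

## III. Monitoring with change-dependent delay targets

### A. Quickest Change Detection (QCD) framework

The pre-change density $p_\infty$ is known. The post-change density $p_0$ belongs to a nonempty set $\mathcal P_0$ that excludes $p_\infty$. All densities are with respect to one $\sigma$-finite measure $\mu$. A probe may use an independent random seed, and makes two kinds of decisions.

1) *Measurement strategy:* From the seed and $X_1,\dots,X_n$, it chooses a finite wait $\tau_{n+1}\ge0$. It observes $X_{n+1}$ at time $t_{n+1}=\tau_1+\dots+\tau_{n+1}$.
2) *Alarm strategy:* It raises an alarm at a stopping index $N\ge1$. We set $t_N=\infty$ if it never does.

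Under $\mathbb P_{\nu,p_0}$, each $X_n$ is a fresh draw from $p_\infty$ if $t_n<\nu$ and from $p_0$ otherwise. We write $n_\nu$ for the number of pre-change measurements. The symbols $\mathbb P_\infty$ and $\mathbb P_{p_0}$ refer to i.i.d. draws from $p_\infty$ and from $p_0$.

### B. Performance metrics and trade-offs

*Detection delay:* As in [1], we use Pollak's conditional delay [17] in physical time. The target is now a *delay profile* $\beta:\mathcal P_0\to(0,\infty)$.

**Definition 1.** *A probe is $(\gamma,\beta,\mathcal P_0)$-compliant if $\gamma\le\mathbb E_\infty[t_N]<\infty$ and*
$$\mathbb E_{\nu,p_0}[t_N-\nu\mid t_N\ge\nu]\le\beta(p_0)$$
*for all $p_0\in\mathcal P_0$ and all $\nu\ge0$ with $\mathbb P_\infty(t_N\ge\nu)>0$.*

*Measurement frequency:* The frequency of a probe is $\mathbb E_\infty[N]/\mathbb E_\infty[t_N]$. This is its long-run measurement rate when it is restarted after each false alarm. The stationary period $\mathbb E_\infty[\hat\tau]=\liminf_n\mathbb E_\infty[t_n]/n$ of [1] is unsuitable for a converse, since a general probe could inflate it with waits scheduled after its alarm.

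*Objective:* The infimum of the frequency over compliant probes is non-decreasing in $\gamma$. We study its limit $f^\star(\beta)\in[0,\infty]$ as $\gamma\to\infty$.

## IV. Analysis and Algorithms

We first describe the tests from which our schedules are built. We then pass from tests to probes and back, and finish with a case that can be solved exactly. All proofs are in Appendix A.

### A. Tests of power one

A *test* is a possibly randomized stopping time $T\in\{0,1,\dots,\infty\}$, where stopping means rejecting $p_\infty$. It is described by the functions
$$\phi_n(x_1,\dots,x_n)=\mathbb P(T>n\mid x_1,\dots,x_n).$$
Any measurable sequence $1\ge\phi_0\ge\phi_1\ge\dots\ge0$ defines a test. Let $\pi(T)=\mathbb P_\infty(T=\infty)$, and define
$$c(T,p_0)=\frac{\mathbb E_{p_0}[T]}{\pi(T)},\qquad F(\beta)=\inf_{T:\,\pi(T)>0}\ \sup_{p_0\in\mathcal P_0}\frac{c(T,p_0)}{\beta(p_0)}.$$
A test with finite $c(T,p_0)$ has power one against $p_0$. The quantity $F(\beta)$ involves no change time, schedule or false alarm constraint.

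### B. The ReTRo-QCD algorithm

After each measurement, the probe feeds its history to the test, newest outcome first. It waits only to the extent that the test fails to reject.

**Algorithm 1** ReTRo-QCD

> **Input:** Test $(\phi_n)_{n\ge0}$, calm period $\tau$, cap $K$, optional stopping rule $N'$
> **for** $n=0,1,\dots$ **do**
> &emsp; Wait for $\tau_{n+1}:=\tau\,\phi_n(X_n,X_{n-1},\dots,X_1)$.
> &emsp; Measure $X_{n+1}$.
> &emsp; **if** $n+1=\min(K,N')$ **then** raise an alarm and stop.
> **end for**

**Lemma 1.** *Let $\pi=\pi(T)>0$. Algorithm 1 has the following properties.*

*(i) Without the alarm, $\mathbb E_\infty[\hat\tau]=\tau\pi$, and $\liminf_n t_n/n\ge\tau\pi$ holds $\mathbb P_\infty$-almost surely.*

*(ii) For every $\nu$, $p_0$ and pre-change history without an alarm, the expected delay is at most $\tau\,\mathbb E_{p_0}[T]$.*

*(iii) If $\mathbb P_\infty(N'<K)\le\delta<\pi$, then $\mathbb E_\infty[t_N]\ge K\tau(\pi-\delta)$ and the frequency is at most $1/(\tau(\pi-\delta))$.*

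The cap alone is a valid alarm. Without a change, reaching it takes time proportional to $K$. After a change, all remaining waits together have mean at most $\tau\mathbb E_{p_0}[T]$.

The rule $N'$ serves to save post-change measurements. For instance, the robust CUSUM rule of [1] with threshold $\log(K/\delta)$ satisfies the condition in (iii). This threshold is $\log\gamma+O(1)$, so the first-order post-change cost of [1] is retained under the assumptions made there.

### C. From probes back to tests

A general probe need not resemble Algorithm 1. Our main result says that it can never do much better.

**Theorem 1.** *For every $p_\infty$, $\mathcal P_0$ and $\beta$,*
$$\tfrac14F(\beta)\le f^\star(\beta)\le F(\beta),\tag{1}$$
*and Algorithm 1 achieves the upper bound. Moreover, for every finite $f>f^\star(\beta)$:*

*(i) There is a test with $\pi(T)\ge1/2$ and $\mathbb E_{p_0}[T]\le2f\beta(p_0)$ for all $p_0\in\mathcal P_0$.*

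*(ii) There are a test with $\pi(T)>0$ and a finite constant $b$ such that $c(T,p_0)\le f\beta(p_0)+b$ for all $p_0\in\mathcal P_0$.*

For the converse, we enter the probe's run at a random moment and reject $p_\infty$ as soon as it has measured faster than twice its average rate. A maximal inequality shows that, without a change, this happens with probability at most one half. Part (ii) shows that the factor 4 is only relevant to changes with short delay targets. For those, it is needed.

**Proposition 1.** *For every $\epsilon>0$, there are a finite alphabet with $p_\infty$ uniform and a finite set $\mathcal P_0$ such that, for $\beta\equiv1$, we have $0<f^\star(\beta)\le(\frac14+\epsilon)F(\beta)<\infty$.*

The constant 1 in (1) is also sharp, by Theorem 3 below. With a single target, Theorem 1 reduces monitoring to ordinary hypothesis testing.

**Corollary 1.** *Let $\beta$ be constant. Let $n^\star$ be the least fixed sample size for testing $p_\infty$ against $\mathcal P_0$ with both error probabilities uniformly at most $1/3$. Then $c_0n^\star\le\beta f^\star(\beta)\le6n^\star$ for a universal constant $c_0>0$.*

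For example, let $p_\infty$ be uniform on $k\ge2$ symbols, and let $\mathcal P_0$ contain all distributions at total variation distance at least $\epsilon\le1/4$ from it. The known sample complexity [18], [19] gives $\beta f^\star=\Theta(\sqrt k/\epsilon^2)$.

### D. Computing the minimal frequency exactly

To measure the price of robustness, we need the performance of a probe that knows the change. Let $\overline p_0\in\mathcal P_0$ be mutually absolutely continuous with $p_\infty$. Put $\ell=\overline p_0/p_\infty$, taken positive and finite, and $L_n=\prod_{i\le n}\ell(X_i)$.

**Assumption 1.** *For all $p_0\in\mathcal P_0$ and all $x$, $\mathbb P_{p_0}(\ell(X_1)\ge x)\ge\mathbb P_{\overline p_0}(\ell(X_1)\ge x)$.*

This is the stochastic ordering of [8]. It holds for a singleton and for the one-parameter exponential families of [1]. It need not hold for the mean-shifted sets of [1].

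**Theorem 2.** *Let $\beta$ be constant and let Assumption 1 hold. With $\psi(x)=1-(1-x)_+^2$,*
$$\beta f^\star(\beta)=C(p_\infty,\overline p_0):=\frac12\exp\Big(\sum_{n\ge1}\frac{\mathbb E_\infty[\psi(L_n)]}{n}\Big).\tag{2}$$
*This value is approached by probes that track the CUSUM statistic $\overline S_n$, raise an alarm when it exceeds a high threshold and, after a random first wait, use*
$$\tau_{n+1}=a\,\big(1-e^{\overline S_n}\big)_+\tag{3}$$
*for a suitable $a>0$. Furthermore,*
$$\frac1{D(p_\infty\|\overline p_0)}\le C(p_\infty,\overline p_0)\le\exp\Big(\sum_{n\ge1}\frac{\mathbb E_\infty[\min(1,L_n)]}{n}\Big).\tag{4}$$

The optimal wait (3) lies between the step function of [1] and the linear function of [6]: it grows with the undershoot, but saturates. The upper bound in (4) is the reciprocal of Lorden's $L$-number [20].

## V. Evaluation

We evaluate the schedules analytically for $p_\infty=\mathcal N(0,1)$ and $p_\theta=\mathcal N(\theta,1)$, $0<\theta\le1$. We write $\theta$ in place of $p_\theta$.

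### A. Gaussian shifts of unknown size

If $\theta$ is known, the lower bound in (4) equals $2/\theta^2$. The upper bound equals $\exp(2\sum_n n^{-1}\Phi(-\theta\sqrt n/2))$, which is asymptotic to $2/\theta^2$ as $\theta\to0$ [21]. At frequency $f$, an informed probe thus has optimal delay $(2+o(1))/(f\theta^2)$. The next theorem treats a probe that does not know $\theta$.

**Theorem 3.** *Let $\beta$ be non-increasing on $(0,1]$, and define*
$$f_0=\inf\Big\{f>0:\int_0^1\exp\Big(-\frac{f\beta(\theta)\theta^2}{2}\Big)\frac{d\theta}{\theta}<\infty\Big\},\qquad\inf\emptyset=\infty.$$
*Then $f^\star(\beta)$ is finite if and only if $f_0$ is finite. If $\mathcal P_0$ is restricted to $\theta\in(0,\theta_0]$, both $f^\star(\beta)$ and $F(\beta)$ converge to $f_0$ as $\theta_0\to0$.*

For $\beta(\theta)=A/\theta^2$ we get $f_0=\infty$, whatever the constant $A$. No finite frequency therefore keeps the price of robustness bounded. For
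$$\beta(\theta)=\frac{2\log\log(e^e/\theta)}{\theta^2}\tag{5}$$
we get $f_0=1$. The price is thus an iterated logarithm, with leading constant 1 for small shifts.

### B. Comparison with RoME-QCD

The statistic $\overline S_n$ is the largest partial sum of the log-likelihood ratios read backwards. Hence the schedule of RoME-QCD with crisis threshold $S^{(1)}=s\ge0$ is that of Algorithm 1 for Wald's one-sided test
$$T_s=\min\{n\ge1:\log L_n>s\}.$$
Lemma 1 calibrates it without the subgaussian assumption of [1]. It also explains the price of robustness observed there.

**Proposition 2.** *Let RoME-QCD be tuned to $\overline p_0=\mathcal N(\epsilon,1)$ with $0<\epsilon\le1$, any $\tau>0$ and any $s\ge0$. As its alarm threshold grows, its delay for a shift $\theta$ at time zero, divided by $\mathbb E_\infty[\hat\tau]$, converges to $c(T_s,\theta)$. Moreover, $c(T_s,1)\ge1/(3\epsilon)$.*

In contrast, (5) is achievable at one finite frequency for all $\theta\in(0,1]$. The product of frequency and delay at $\theta=1$ then stays bounded, however small the shifts that must also be covered.

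### C. Discussion

The reversed test in the proof of Theorem 3 is simple to implement. It keeps CUSUM statistics for a geometric grid of shifts, and waits only when all of them are below their thresholds. Covering $[\epsilon,1]$ takes $O(1+\log(1/\epsilon))$ statistics. A general test, however, may need the entire history.

Our results share the idealization of [1] that measurements remain independent at zero spacing. They concern the limit $\gamma\to\infty$, and we have not evaluated them on network data.

## VI. Conclusion

We have shown that, under rare false alarms, the delay profiles available to an adaptive probe are those of tests of power one, within a sharp factor of 4. Designing an efficient schedule is therefore a testing problem, and needs no least favorable distribution. For Gaussian shifts, the unavoidable price of robustness is an iterated logarithm. The exact value of $f^\star$ for general sets remains open, as does the effect of a minimum spacing between measurements.

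## Appendix A: Proofs

### A. Proof of Lemma 1

Reversing an i.i.d. vector preserves its law, so $\mathbb E_\infty[\tau_{n+1}]=\tau\mathbb P_\infty(T>n)$, which decreases to $\tau\pi$. Extend $(X_n)$ to a two-sided i.i.d. sequence and let $\phi_\infty=\lim_n\phi_n$. Then $\tau_{n+1}\ge\tau\phi_\infty(X_n,X_{n-1},\dots)$, and the ergodic theorem completes (i).

For (ii), condition on a history with $n_\nu=k$. We have $t_{k+1}-\nu\le\tau\phi_0$. Since the $\phi_n$ decrease,
$$\tau_{k+j+1}\le\tau\phi_j(X_{k+j},\dots,X_{k+1}),\qquad j\ge1.$$
These bounds involve only post-change outcomes. Their expectations sum to $\tau\sum_{j\ge0}\mathbb P_{p_0}(T>j)=\tau\mathbb E_{p_0}[T]$.

For (iii), use $N\le K$, $\mathbb E_\infty[t_K]\ge K\tau\pi$ and $t_K-t_N\le K\tau\mathbf 1\{N'<K\}$. □

### B. Proof of Theorem 1

If $c(T,\cdot)\le f\beta$, run Algorithm 1 with $\tau=1/(f\pi(T))$, $N'=\infty$ and $K$ large. By Lemma 1, it is compliant and has frequency at most $f$. Hence $f^\star\le F$. The lower bound in (1) follows from (i), so it remains to prove (i) and (ii).

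*Step 1: A random change time.* Take a compliant probe with frequency at most $f$, and put $\Gamma=\mathbb E_\infty[t_N]\ge\gamma$. Draw $\nu$ with density $\mathbb P_\infty(t_N\ge\nu)/\Gamma$, and run the probe conditionally on $t_N\ge\nu$.

This event is decided before the change. The law of $\nu$, the seed and the pre-change history therefore does not depend on $p_0$, and the later outcomes are i.i.d. A test can thus simulate the history as its own randomization and feed its observations to the probe.

Let $J=N-n_\nu$, let $s_j=t_{n_\nu+j}-\nu$ for $1\le j\le J$, and let $\Delta=t_N-\nu$. After $n$ observations, the test knows whether $J>n$ and, if so, it knows $s_{n+1}$. Compliance gives $\mathbb E_{p_0}[\Delta]\le\beta(p_0)$. If the observations follow $p_\infty$, the joint law of $\nu$ and the run is
$$d\mathbb Q=\Gamma^{-1}\mathbf 1\{0\le\nu\le t_N\}\,d\nu\,d\mathbb P_\infty.$$

*Step 2: Two estimates.* Fix any $p_0$ and put $\beta_0=\beta(p_0)$. The law of $s_1$ does not depend on the post-change distribution, and $s_1\le\Delta$. Therefore
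$$\frac1{2\Gamma}\mathbb E_\infty\Big[\sum_{k\le N}\tau_k^2\Big]=\mathbb E_{\mathbb Q}[s_1]\le\beta_0.$$
The event $J\le n$ means that $\nu$ lies in one of the last $n$ waits. Their total length is at most $(n\sum_{k\le N}\tau_k^2)^{1/2}$. By Jensen's inequality,
$$\mathbb Q(J\le n)\le\sqrt{2n\beta_0/\gamma}.\tag{6}$$

The second estimate is the one-sided Hardy–Littlewood inequality: for $\lambda>0$,
$$\mathbb Q(j>\lambda s_j\text{ for some }j\le J)\le f/\lambda.\tag{7}$$
To see it, fix a run. Put $a_{N+1}=\infty$ and $a_k=\min(t_k,a_{k+1})-1/\lambda$, so that
$$a_k=\min_{k\le m\le N}\{t_m-(m-k+1)/\lambda\}.$$
If $\nu$ belongs to the event in (7), then $\nu\in(a_k,t_k]$ for $k=n_\nu+1$. By backward induction, $(a_k,t_k]$ is covered by the intervals $(a_l,a_l+1/\lambda]$ with $k\le l\le N$. Such $\nu$ thus have Lebesgue measure at most $N/\lambda$, which proves (7).

*Step 3: Compactness.* Suppose that tests $T_i$ satisfy $\mathbb E_{p_0}[T_i]\le u(p_0)$ for all $p_0$, and $\liminf_i\mathbb P_\infty(T_i>n)\ge\pi$ for all $n$. We claim that some test satisfies $\mathbb E_{p_0}[T]\le u(p_0)$ for all $p_0$, and $\pi(T)\ge\pi$.

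Take a cluster point $(\phi_n)$ of their defining sequences in the product of the weak* compact unit balls of $L^\infty(\mu^n)$. The inequalities $1\ge\phi_n\ge\phi_{n+1}\ge0$ persist almost everywhere, and can be enforced everywhere by changes on null sets. The functionals $\mathbb E_\infty[\phi_n]$ and $\sum_{n\le m}\mathbb E_{p_0}[\phi_n]$ are continuous. Their bounds persist as well, which proves the claim.

*Step 4: Part (i).* Take compliant probes with $\gamma_i\to\infty$ and frequency at most $f$. With $\lambda=2f$, define
$$T_i=\min\{n\ge0:J\le n\ \text{ or }\ n+1>\lambda s_{n+1}\}.$$
If $T_i>n$, then $n+1\le\lambda s_{n+1}\le\lambda\Delta$. Hence $T_i\le\lambda\Delta$ and $\mathbb E_{p_0}[T_i]\le2f\beta(p_0)$. By (6) and (7), $\liminf_i\mathbb P_\infty(T_i>n)\ge1/2$. Step 3 gives (i).

*Step 5: Part (ii).* Choose $f_1>f^\star$ and $\epsilon>0$ with $f_1+\epsilon<f$, and put $\delta=\epsilon/(f_1+\epsilon)-\epsilon/f>0$. Take compliant probes with $\gamma_i\to\infty$ and frequency at most $f_1$. Let $y_k$ count the $s_j$ in $[k-1,k)$, and let $Y_k=y_1+\dots+y_k$.

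Under $\mathbb Q$, each $y_k$ has mean at most $f_1$. Shifting the sequence $(y_k)$ amounts to replacing $\nu$ by $\nu+1$, which changes its law by at most $1/\gamma_i$ in total variation. Along a subsequence, its finite-dimensional laws therefore converge to those of a stationary integer sequence with mean at most $f_1$.

Under this limit law, $Y_k/k$ converges almost surely to a finite limit, by Birkhoff's theorem. We can thus fix integers $m$ and $B$ such that, with $\hat\lambda=Y_m/m+\epsilon$, the event
$$G=\{Y_m<B,\ \ Y_k\le\hat\lambda k\text{ for all }k\ge m\}$$
has probability at least $1-\delta$. Jensen's inequality gives, under the limit law,
$$\mathbb E[(\epsilon/\hat\lambda)\mathbf 1_G]\ge\frac{\epsilon}{f_1+\epsilon}-\delta=\frac\epsilon f.\tag{8}$$

Define $T_i$ in three stages.

1) Feed the probe until its next measurement would have $s_j\ge m$. Reject if it raises an alarm or uses $B$ observations by then. Otherwise, $\hat\lambda$ is now known.
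2) Toss an independent coin, and reject with probability $1-\epsilon/\hat\lambda$.
3) Otherwise, reject at the first $n\ge Y_m$ with $J\le n$ or $n+1>\hat\lambda(s_{n+1}+1)$.

We have $T_i\le B$ unless the third stage is reached, in which case $T_i\le B+\hat\lambda(\Delta+1)$. Averaging over the coin gives
$$\mathbb E_{p_0}[T_i]\le B+\epsilon(\beta(p_0)+1).$$

Now fix $n$ and an integer $m'\ge\max(m,(n+1)/\epsilon)$. Suppose that the conditions of $G$ hold for $k\le m'$, that $J>\max(n,B)$, and that the coin does not reject. Consider an index $j$ with $Y_m<j\le n+1$. If $s_j\in[k-1,k)$ with $k\le m'$, then $j\le Y_k\le\hat\lambda(s_j+1)$. If $s_j\ge m'$, then $j\le\epsilon m'\le\hat\lambda s_j$. Hence $T_i>n$.

By (6), (8) and finite-dimensional convergence, $\liminf_i\mathbb P_\infty(T_i>n)\ge\epsilon/f$. Step 3 gives (ii) with $b=f(B/\epsilon+1)$. □

### C. Proof of Proposition 1

We build an example in which a change can be ruled out after an almost uniformly distributed number of measurements, while earlier measurements reveal almost nothing else.

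*Construction.* Fix an integer $M\ge3$ and $\delta>0$. For $1\le j\le M-1$, let $a_j$ be the $j$-th forward difference at 0 of $x\mapsto-\log(1-x/M)$. All derivatives of this function are positive, so $a_j>0$. Put
$$r_n=\exp\Big(-\sum_{j=1}^{M-1}a_j\binom nj\Big).$$
Newton's formula gives $r_n=1-n/M$ for $0\le n\le M-1$. The sequence is positive and decreases to zero, so $r_n-r_{n+1}\le1/M$ for all $n$. Choose $n_0\ge M$ with $r_{n_0}<\delta$, and $m>n_0^3/\delta$ with $m>n_0$.

Let $p_\infty$ be uniform on $V$ symbols. For $1\le j\le M-1$, mark each $j$-element subset independently with probability $1-e^{-a_j}$. Let $h_n$ indicate that $\{X_1,\dots,X_n\}$ has no marked subset. For $0\le n\le k\le m$, put $u_{n,k}=\mathbb E_\infty[h_k\mid X_1,\dots,X_n]$, with the marks held fixed.

Expand $(u_{n,k}-h_nr_k/r_n)^2$ using two independent continuations of $X_1,\dots,X_n$. When all the symbols involved are distinct, averaging over the marks gives $(1-2+1)r_k^2/r_n=0$. They are distinct with probability tending to one as $V\to\infty$. We may therefore fix marks for each $V$ such that
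$$u_{n,k}=h_nr_k/r_n+o(1)\quad\text{in }L^1(\mathbb P_\infty),\qquad0\le n\le k\le m.\tag{9}$$
Let $\mathcal P_0$ consist of the empirical distributions of all $m$-tuples with $h_m=1$. For large $V$, it is nonempty and excludes $p_\infty$. Let $\sigma=\min\{n:h_n=0\}$, which is infinite under every $p_0\in\mathcal P_0$.

*Every test is slow.* Draw the tuple uniformly among those with $h_m=1$, and write $\overline{\mathbb E}$ for expectation under the resulting mixture. With probability at least $1-n^2/m$, the first $n$ observations come from distinct positions of the tuple. Given this, their density relative to $\mathbb P_\infty$ is $u_{n,m}/u_{0,m}$. By (9), uniformly over tests and $n<n_0$,
$$\overline{\mathbb E}[\phi_n]\ge\mathbb E_\infty[\phi_nh_n]/r_n-n^2/m-o(1).$$
Also by (9), with an error in $L^1$,
$$\mathbb P_\infty(\sigma=n+1\mid X_1,\dots,X_n)=h_n-u_{n,n+1}\le\frac{h_n}{Mr_n}+o(1).$$
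Combining the two, for large $V$,
$$\pi(T)\le\mathbb P_\infty(\sigma>n_0)+\sum_{n<n_0}\mathbb E_\infty[\phi_n;\sigma=n+1]\le\frac{\overline{\mathbb E}[T]}{M}+3\delta.$$
Dividing all $\phi_n$ by $\phi_0$ leaves $c(T,\cdot)$ unchanged, so we may assume $T\ge1$. It follows that $F\ge M/(1+3M\delta)$.

*A fast probe.* The probe measures in instantaneous bursts. A burst ends when its outcomes contain a marked subset, and raises an alarm if this has not happened after $k$ measurements. Let $\alpha=\mathbb P_\infty(\sigma>k)$, which is positive and tends to zero as $k\to\infty$. Space the bursts $2(1-\alpha)$ apart, with a uniform initial phase.

The first burst after a change always raises an alarm. As the phase varies, the number of bursts before $\nu$ takes at most two consecutive values. Conditioning on $t_N\ge\nu$ thus multiplies the uniform density of the residual wait by at most $1/(1-\alpha)$, and the delay is at most 1. As $k\to\infty$, the mean time to false alarm diverges and the frequency tends to $\mathbb E_\infty[\sigma]/2$.

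Finally, $\mathbb P_\infty(\sigma>n)$ is submultiplicative in $n$, so (9) gives
$$\mathbb E_\infty[\sigma]\le\frac{\sum_{n=0}^{M-2}\mathbb P_\infty(\sigma>n)}{1-\mathbb P_\infty(\sigma>M-1)}=\frac{M+2}{2}+o(1).$$
Hence $f^\star/F\le(M+2)(1+3M\delta)/(4M)+o(1)$, and both are positive and finite by (1). Take $M$ large, then $\delta$ small, then $V$ large. □

### D. Proof of Corollary 1

Apply the fixed-sample test to successive blocks of $n^\star$ observations, and stop when rejections first outnumber acceptances. The gambler's ruin formulas give $\pi(T)\ge1/2$ and $\mathbb E_{p_0}[T]\le3n^\star$. Hence $\beta f^\star\le6n^\star$.

Conversely, take the test of Theorem 1(i) and reject if $T\le8f\beta$. This has level at most $1/2$ and, by Markov's inequality, power at least $3/4$. A universal number of repetitions brings both errors below $1/3$. □

### E. Proof of Theorem 2

Unmarked expectations are under $\mathbb P_\infty$. Define
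$$\sigma=\min\{n\ge1:L_n<1\},\qquad\sigma^+=\min\{n\ge1:L_n\ge1\},$$
and put $\Lambda=L_\sigma$ and $q_j=1-\mathbb E[\Lambda^j]$. The walk $\log L_n$ drifts to $-\infty$, so $\mathbb E[\sigma]<\infty$. Duality and the Spitzer–Baxter identities [22, Ch. XII and XVIII] give, for $j=1,2$,
$$\mathbb E\sum_{n=0}^{\sigma^+-1}L_n^j=\frac1{q_j}=\exp\sum_{n\ge1}\frac{\mathbb E[L_n^j;L_n<1]}n,$$
$$\frac1{\mathbb P(\sigma^+=\infty)}=\mathbb E[\sigma]=\exp\sum_{n\ge1}\frac{\mathbb P(L_n\ge1)}n.$$
The constant in (2) is therefore $C=\mathbb E[\sigma]q_2/(2q_1^2)$. Set $a=2\beta q_1/q_2$.

*Lower bound.* Define
$$v(r)=\mathbb E\sum_{n=0}^{\sigma^+-1}\psi(rL_n),\qquad r\ge0.$$
This function is increasing and concave, with $v(0)=0$. Since $\psi(x)\le\min(1,2x)$, it is finite and $v(r)/r\to0$ as $r\to\infty$. From $\psi'(x)\ge2-2x$ we obtain
$$v'(r)\ge2/q_1-2r/q_2.\tag{10}$$
An independent factor $\ell(X)$ moves each term of the sum one step forward. Since $\psi$ is non-decreasing and $L_{\sigma^+}\ge1$,
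$$v(r)-\mathbb E[v(r\ell(X))]=\psi(r)-\mathbb E[\psi(rL_{\sigma^+});\sigma^+<\infty]\le\frac1{\mathbb E[\sigma]}.\tag{11}$$

Take a compliant probe with frequency $f$, and let $\Gamma=\mathbb E[t_N]$. Let $R_t$ start at zero, grow at unit rate during waits, and be multiplied by $\ell(X_k)$ at the $k$-th measurement. This is the Shiryaev–Roberts statistic in physical time. As in [23], a change of measure and Fubini's theorem give
$$\mathbb E\int_0^{t_N}R_t\,dt\le\int_0^\infty\mathbb E_{\nu,\overline p_0}[(t_N-\nu)^+]\,d\nu\le\beta\Gamma.$$

Let $R^{(n)}$ be the value after measurement $N\wedge n$. Since $\mathbb E[\ell(X)]=1$, we have $\mathbb E[R^{(n)}]\le\Gamma$. Apply (10) to $v(R/a)$ during waits and (11) at measurements. With Jensen's inequality,
$$v(\Gamma/a)\ge\mathbb E[v(R^{(n)}/a)]\ge\frac{2\mathbb E[t_{N\wedge n}]}{aq_1}-\frac{2\beta\Gamma}{a^2q_2}-\frac{\mathbb E[N]}{\mathbb E[\sigma]}.$$
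Let $n\to\infty$, divide by $\Gamma$ and insert $a$. This gives
$$f\ge C/\beta-\mathbb E[\sigma]\,v(\Gamma/a)/\Gamma.$$
The last term vanishes as $\Gamma\to\infty$, so $\beta f^\star\ge C$.

*Upper bound.* Let $\overline S_0=0$ and $\overline S_n=\max(\overline S_{n-1},0)+\log\ell(X_n)$. Use (3) for $n\ge1$, with alarm threshold $h$. Before the change, the probe performs i.i.d. bursts. Each ends either in an alarm, with probability $\alpha\in(0,e^{-h}]$, or in a wait $a(1-\Lambda)$.

Let $H$ be the law of this wait on the event of no alarm, a measure of mass $1-\alpha$ on $(0,a)$. Choose $\kappa>0$ such that $\widetilde H(dw)=e^{\kappa w}H(dw)$ is a probability measure. Give $\tau_1$ the density
$$g(x)=A\,e^{-\kappa x}\widetilde H((x,\infty)),$$
where $A$ normalizes.

After tilting by $e^{\kappa t}$, the burst times form a stationary renewal process, so their untilted intensity is $Ae^{-\kappa t}$. The density for having no alarm before $\nu$ and the next burst at $\nu+x$ is then
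$$Ae^{-\kappa(\nu+x)}\big\{\widetilde H((\nu+x,\infty))+\widetilde H((x,\nu+x])\big\}=e^{-\kappa\nu}g(x).$$
The conditional residual wait thus has density $g$ for every $\nu$. As $h\to\infty$, we have $\kappa\to0$, and its mean tends to $a\mathbb E[(1-\Lambda)^2]/(2q_1)$.

From the first post-change burst onwards, the remaining time is at most $a\sum_n(1-e^{\overline S_n})_+$, computed with no alarm. This sum is non-increasing in each $\ell(X_i)$. By Assumption 1, its mean is largest under $\overline p_0$.

Under $\overline p_0$, a burst without an alarm rule ends with probability $\mathbb E[\Lambda]=1-q_1$, and contributes an expected wait of $a\mathbb E[\Lambda(1-\Lambda)]$. The mean of the sum is therefore $a\mathbb E[\Lambda(1-\Lambda)]/q_1$. The alarm occurs almost surely, because $\mathbb P_{p_0}(\ell(X_1)>1)>0$. Uniformly in $\nu$ and $p_0$, the delay is at most
$$\frac{a\,\mathbb E[(1-\Lambda)^2+2\Lambda(1-\Lambda)]}{2q_1}+o(1)=\frac{aq_2}{2q_1}+o(1)=\beta+o(1).$$

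By Wald's identity, $\mathbb E[N]\le\mathbb E[\sigma]/\alpha$ and $\mathbb E[t_N]\ge(aq_1-o(1))/\alpha\to\infty$. The frequency is thus at most $\mathbb E[\sigma]/(aq_1)+o(1)=C/\beta+o(1)$. Rescaling all waits by a factor $1-o(1)$ makes the probe compliant and proves (2).

*The bounds (4).* The upper bound is $\mathbb E[\sigma]/q_1$, and follows from $q_2\le2q_1$. For the lower bound, use the Cauchy–Schwarz inequality, the bound $\log(1/x)\ge2(1-x)/(1+x)$ on $(0,1]$, and Wald's identity:
$$2q_1^2\le2q_2\,\mathbb E\Big[\frac{1-\Lambda}{1+\Lambda}\Big]\le q_2\,\mathbb E[\log(1/\Lambda)]=q_2\,\mathbb E[\sigma]\,D(p_\infty\|\overline p_0).$$
This completes the proof. □

### F. Proof of Theorem 3

Write $I_\theta=\theta^2/2$.

*Lower bound.* We first show that every test with $\pi=\pi(T)>0$ satisfies
$$\int_0^1e^{-\rho\,w_\theta}\frac{d\theta}\theta<\infty\quad\text{for all }\rho>1,\qquad w_\theta:=I_\theta\,c(T,\theta).\tag{12}$$
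Only those $\theta$ with $\mathbb E_\theta[T]<\infty$ contribute. Choose $\eta\in(0,\pi/2)$ with $\rho_1:=\pi/(\pi-2\eta)<\rho$, and let
$$A_\theta=\{\eta^2/\theta^2<T\le\mathbb E_\theta[T]/\eta\}.$$
Pinsker's inequality gives $\mathbb P_\theta(T>\eta^2/\theta^2)\ge\pi-\eta$. With Markov's inequality, $\mathbb P_\theta(A_\theta)\ge\pi-2\eta$. Wald's identity and data processing then yield
$$I_\theta\mathbb E_\theta[T]\ge(\pi-2\eta)\log\frac1{\mathbb P_\infty(A_\theta)}-\log2.$$
Hence $\mathbb P_\infty(A_\theta)\ge\kappa e^{-\rho_1w_\theta}$ for a constant $\kappa>0$. On $A_\theta$, the variable $x=T\theta^2$ satisfies $x>\eta^2$ and $w_\theta\ge\eta x/2$. Therefore
$$\kappa\int_0^1e^{-\rho w_\theta}\frac{d\theta}\theta\le\mathbb E_\infty\int_0^1\mathbf 1_{A_\theta}e^{-(\rho-\rho_1)w_\theta}\frac{d\theta}\theta\le\int_{\eta^2}^\infty e^{-(\rho-\rho_1)\eta x/2}\frac{dx}{2x}<\infty,$$
which is (12).

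Now restrict $\mathcal P_0$ to $(0,\theta_0]$ and let $f>f^\star$. Theorem 1(ii) supplies a test with $w_\theta\le fI_\theta\beta(\theta)+b$ on this interval. By (12), $f_0\le\rho f$ for all $\rho>1$. Thus $f^\star\ge f_0$ for every $\theta_0\in(0,1]$.

*Upper bound.* Let $f>f_0$. Choose $f_1>f_0$ and $r\in(0,1)$ with $f_1r^{-4}<f$. For $k\ge2$, put
$$h_k=f_1\beta(r^{k-1})I_{r^{k-2}}.$$
On $[r^{k-1},r^{k-2}]$ we have $f_1\beta(\theta)I_\theta\le h_k$, so $\sum_ke^{-h_k}<\infty$. In particular, $h_k\to\infty$. Define
$$T_k=\min\Big\{n:r^k\sum_{i\le n}X_i-nI_{r^k}>h_k\Big\},\qquad T=\min_{k\ge k_0}T_k.$$
Ville's inequality gives $\pi(T)\ge1-\sum_{k\ge k_0}e^{-h_k}$.

Lorden's inequality [24] bounds the mean overshoot of a random walk with increments $Z$ of positive mean by $\mathbb E[Z_+^2]/\mathbb E[Z]$. For $T_k$ under the shift $r^k$, this is at most 3. Also, $\mathbb E_\theta[T_k]$ is non-increasing in $\theta$. For $\theta\in[r^k,r^{k-1}]$ with $k\ge k_0$, it follows that
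$$\mathbb E_\theta[T]\le\frac{h_k+3}{I_{r^k}}\le\Big(1+\frac3{h_k}\Big)f_1r^{-4}\beta(\theta).$$
For large $k_0$, we obtain $c(T,\theta)\le f\beta(\theta)$ on $(0,r^{k_0-1}]$. Together with (1) and the lower bound, this proves both limits.

On $[r^{k_0-1},1]$, the mean $\mathbb E_\theta[T]$ is bounded and $\beta(\theta)\ge\beta(1)>0$. Hence $F$, and with it $f^\star$, is finite on the full set. □

### G. Proof of Proposition 2

After a change at time zero, $\mathbb E_\theta[\tau_{n+1}]=\tau\mathbb P_\theta(T_s>n)$. As the alarm threshold grows, the delay increases to $\tau\mathbb E_\theta[T_s]$ by monotone convergence. Lemma 1(i) gives the first claim.

Let $Z=\epsilon X-\epsilon^2/2$ be the log-likelihood ratio. A normal variable has decreasing mean residual life. Under the shift $\epsilon$, the mean overshoot of $T_s$ is thus at most $\mathbb E_\epsilon[Z\mid Z>0]\le2\epsilon$. By a change of measure,
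$$\pi(T_s)=\mathbb E_\epsilon[1-1/L_{T_s}]\le\mathbb E_\epsilon[\log L_{T_s}]\le s+2\epsilon.$$
Under the shift 1, the mean of $Z$ lies in $(0,\epsilon)$, so Wald's identity gives $\mathbb E_1[T_s]\ge\max(1,s/\epsilon)$. The ratio of these two bounds is at least $1/(3\epsilon)$. □
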